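# SHARP WORST-CASE COMPLEXITY OF THE CAUTIOUS MODIFIED LIU–STOREY CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

*The cautious modified Liu–Storey method of Li, Chen and Qu has a descent parameter $t$ and a restart threshold $\varepsilon_1$. We determine, up to constant factors, its dimension-free worst-case number of iterations for reaching $\|g_k\|<\varepsilon$, with the Armijo or the Wolfe line search, on functions that are bounded below and have a Lipschitz gradient. When $\varepsilon_1/\varepsilon$ is small, and the Lipschitz constant and the initial gap are not too small, this number is of order $\varepsilon^{-1}\varepsilon_1^{-1}$ for $t>1/4$. With the usual restart at non-descent directions, it is of order $\varepsilon^{-3/5}\varepsilon_1^{-7/5}$ for $t=1/4$ and $\varepsilon^{-1/2}\varepsilon_1^{-3/2}$ for $0\le t<1/4$. For the Wolfe line search, two variables suffice for the lower bounds, and we characterize the nonincreasing sequences of thresholds that guarantee global convergence on this class of functions.*

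**Keywords:** LS conjugate gradient method; Cautious update; Worst-case complexity; Lower bound.

## 1. Introduction

We study the minimization of a function $f:\mathbb R^n\to\mathbb R$ with Lipschitz continuous gradient $g$. A nonlinear conjugate gradient method takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k ,$$

where $g_k=g(x_k)$. Many choices of $\beta_{k+1}$ are surveyed in [4, 5]. Following Hager and Zhang [3], Li, Chen and Qu [1] proposed

$$\beta_{k+1}^{\rm MLS}=-\frac{g_{k+1}^Ty_k}{g_k^Td_k}-t\,\frac{\|y_k\|^2\,g_{k+1}^Td_k}{(g_k^Td_k)^2},\qquad y_k=g_{k+1}-g_k. \tag{1}$$

For $t=0$ this is the Liu–Storey (LS) formula [2]. For $t>1/4$ it gives sufficient descent under any line search.

With exact steps, (1) reduces to the Polak–Ribière–Polyak formula, which can fail on nonconvex functions, as shown by Powell [6], Dai [7] and recently Diao [8]. To treat the Armijo and Wolfe line searches, the authors of [1] added a cautious rule modelled on [9, 10]: restart whenever $|g_k^Td_k|<\varepsilon_1\|d_k\|$. They proved that the resulting CMLS method converges globally for all $\varepsilon_1>0$ and $t>1/4$. Their experiments use $\varepsilon_1=10^{-15}$ and the stopping tolerance $\varepsilon=10^{-6}$.

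More recent work counts iterations. Restart tests that keep the direction well aligned with $-g_k$ give the bound $O(\varepsilon^{-2})$ [11, 12]. This order is sharp for steepest descent [13] and optimal for first-order methods [14]. Worst-case rates on strongly convex functions are studied in [15]. These results do not determine the cost of a small cautious threshold. The estimates in [1] give only $O(\varepsilon^{-2}\varepsilon_1^{-4})$, and we know of no earlier lower bound in terms of $\varepsilon_1$.

Our aim is to find this cost for every $t\ge0$. Let $L$ be the Lipschitz constant, let $\Delta$ bound $f(x_0)-\inf f$, and suppose that $L$, $L\Delta/\varepsilon^2$ and $\varepsilon/\varepsilon_1$ exceed suitable constants. We prove that the worst-case number of iterations, over all dimensions, is of exact order

$$\frac{L\Delta}{\varepsilon\,\varepsilon_1\,m},\qquad\text{where } m>0 \text{ solves }\quad m^5-\Big(t-\frac14\Big)m^4=\Big(\frac{\varepsilon_1}{\varepsilon}\Big)^2 .$$

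The constants are uniform for bounded $t$. For fixed $t$ there are three regimes.

| Parameter | Worst-case iterations |
|---|---|
| $t>1/4$ | $L\Delta\,\varepsilon^{-1}\varepsilon_1^{-1}$ |
| $t=1/4$ | $L\Delta\,\varepsilon^{-3/5}\varepsilon_1^{-7/5}$ |
| $0\le t<1/4$, including LS | $L\Delta\,\varepsilon^{-1/2}\varepsilon_1^{-3/2}$ |

Thus the modification (1) does improve the worst case of the cautious LS method, and the improvement begins exactly at $t=1/4$. However, no fixed $t$ removes the factor $\varepsilon/\varepsilon_1$ that separates CMLS from steepest descent.

Section 2 states the algorithm and a one-step estimate. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats two variables and vanishing thresholds.

## 2. The algorithm

Fix $0<\delta<\sigma<1$, $0<\rho<1$ and $\bar t\ge1$, and let $t\in[0,\bar t]$. A *constant* is a positive number depending only on $\delta,\sigma,\rho,\bar t$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants. The norm $\|\cdot\|$ is Euclidean.

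The Armijo line search takes the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ such that

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k. \tag{2}$$

The Wolfe line search may return any $\alpha_k>0$ satisfying (2) and $g_{k+1}^Td_k\ge\sigma g_k^Td_k$.

**Algorithm 2.1** (CMLS method).

Step 0. Choose $x_0$, $\varepsilon>0$ and $\varepsilon_1>0$. Put $d_0=-g_0$ and $k=0$.

Step 1. If $\|g_k\|<\varepsilon$, stop.

Step 2. Find $\alpha_k$ by the Armijo or the Wolfe line search, and put $x_{k+1}=x_k+\alpha_kd_k$.

Step 3. Put $\tilde d_{k+1}=-g_{k+1}+\beta^{\rm MLS}_{k+1}d_k$. If $|g_k^Td_k|<\varepsilon_1\|d_k\|$ or $g_{k+1}^T\tilde d_{k+1}\ge0$, put $d_{k+1}=-g_{k+1}$. Otherwise put $d_{k+1}=\tilde d_{k+1}$.

Step 4. Increase $k$ by one and return to Step 1.

The second test in Step 3 is redundant for $t>1/4$ by [1, Theorem 2.1]. It makes the method well defined for smaller $t$, and it is never triggered in our examples. The maximum-norm stopping test of [1] is covered in Remark 4.5.

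Write

$$\eta=t-\tfrac14,\quad u_k=\frac{d_k}{\|d_k\|},\quad c_k=-g_k^Tu_k>0,\quad e_k=g_{k+1}^Tu_k,\quad \ell_k=\alpha_k\|d_k\|,\quad z_k=\frac{e_k}{c_k}y_k .$$

We call $c_k$ the *slope*. The cautious test is $c_k<\varepsilon_1$. From (1) and $y_k^Tu_k=e_k+c_k$ we obtain

$$\tilde d_{k+1}=-g_{k+1}+\frac{(g_{k+1}-tz_k)^Ty_k}{c_k}\,u_k, \tag{3}$$

$$-g_{k+1}^T\tilde d_{k+1}=\|g_{k+1}\|^2-g_{k+1}^Tz_k+t\|z_k\|^2=\|g_{k+1}-\tfrac12z_k\|^2+\eta\|z_k\|^2, \tag{4}$$

$$u_k^T(g_{k+1}-\tfrac12z_k)=\frac{e_k(c_k-e_k)}{2c_k}. \tag{5}$$

Identity (5) limits how small the square in (4) can be after a short step. This is the source of the exponents $7/5$ and $3/2$.

For $0<\theta\le1$, define $m(\theta)>0$ and $\Phi(\theta)$ by

$$m=\eta+\frac{\theta^2}{m^4},\qquad \Phi(\theta)=\theta\,m(\theta). \tag{6}$$

On $m>\max\{\eta,0\}$, both $\theta^2=m^4(m-\eta)$ and $\theta^2/m^2=m^2(m-\eta)$ increase with $m$. Hence the root is unique, $m(\theta)$ is increasing, and $m(\theta)/\theta$ is decreasing. Considering $m\ge1$ and $m<1$ separately gives $m-\eta\le5/4$. Therefore

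$$\eta<m(\theta)\le\bar t+1,\qquad \theta\le2m(\theta)^2,\qquad s^2\Phi(\theta)\le\Phi(s\theta)\le s\Phi(\theta)\quad(0<s\le1). \tag{7}$$

As $\theta\to0$, we have $m\to\eta$ if $\eta>0$, $m=\theta^{2/5}$ if $\eta=0$, and $m\sim|\eta|^{-1/4}\theta^{1/2}$ if $\eta<0$. So, up to factors depending on $t$, $\Phi(\theta)$ equals $\theta^{\nu(t)}$, where

$$\nu(t)=1\ \ (t>\tfrac14),\qquad \nu(\tfrac14)=\tfrac75,\qquad \nu(t)=\tfrac32\ \ (0\le t<\tfrac14). \tag{8}$$

The next lemma says that a small change in the gradient repairs a bad direction. It is in the spirit of Property (∗) of Gilbert and Nocedal [16], but it does not need sufficient descent.

**Lemma 2.1.** Let $\kappa=1/(32(\bar t+1)^2)$ and $0<\tau\le1$. Suppose that

$$\|g_{k+1}\|\ge\varepsilon,\qquad c_k\ge\tau\varepsilon,\qquad \|y_k\|\le\kappa\varepsilon\, m(\tau).$$

Then $c_{k+1}\ge\min\{2c_k,\varepsilon/4\}$. If also $c_k\ge\varepsilon/8$, then $-g_{k+1}^Td_{k+1}\ge\varepsilon^2/2$.

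**Proof.** Both claims are clear after a restart, so let $d_{k+1}=\tilde d_{k+1}$. By homogeneity we may assume $\|g_{k+1}\|=1\ge\varepsilon$. Drop the index $k$ and put $m=m(\tau)$, $Y=\|y\|$, $Z=\|z\|$ and $q=-g_{k+1}^Td_{k+1}$. By (7) and (3),

$$(1+t)Y\le\varepsilon/32,\qquad \|d_{k+1}\|\le1+(1+tZ)Y/c .$$

If $Z\le1/2$, then (4) gives $q\ge1/2$. Hence $1/c_{k+1}=\|d_{k+1}\|/q\le2+1/(16c)$, and both claims follow.

Let $Z>1/2$. Then $|e|=cZ/Y\ge2c$. Since $|e|\le c+Y$, we get $c\le Y<\varepsilon/8$, so only the first claim needs proof. By (5),

$$\|g_{k+1}-\tfrac12z\|\ge\frac{e^2}{4c}=\frac{cZ^2}{4Y^2}\ge\frac{cZ}{8Y^2}\ge\frac{\tau Z}{m^2}.$$

Now (4) and (6) give $q\ge(\tau^2/m^4+\eta)Z^2=mZ^2$. On the other hand,

$$c\,\|d_{k+1}\|\le(2+tZ)Y\le(8+2t)\kappa\, mZ^2\le\tfrac12mZ^2 .$$

Thus $c_{k+1}\ge2c$. ∎

## 3. The upper bound for Algorithm 2.1

We work with the following class of problems.

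**Assumption 3.1.**

I. $f(x_0)-\inf f\le\Delta<\infty$.

II. $f$ is differentiable and $\|g(x)-g(y)\|\le L\|x-y\|$ on $\mathbb R^n$, where $L\ge1$.

Zoutendijk's condition bounds the sum of the squares of the slopes. The next lemma lowers the exponent from $2$ to $\nu(t)$ while the gradient stays away from zero.

**Lemma 3.1.** Let Assumption 3.1 hold, and let $\|g_k\|\ge\varepsilon$ for $0\le k<N$. Put $\tau_k=\min\{c_k/\varepsilon,1/4\}$. Then

$$\sum_{k<N}\Phi(\tau_k)\lesssim L\Delta/\varepsilon^2 .$$

This remains true if the cautious test is replaced by any other restart test.

**Proof.** Let $\Delta_k=f(x_k)-f(x_{k+1})$. A Wolfe step has $L\ell_k\ge y_k^Tu_k\ge(1-\sigma)c_k$. For an Armijo step, either $\alpha_k=1$, or $\alpha_k/\rho$ violates (2), which gives $L\ell_k\ge2\rho(1-\delta)c_k$. Since $\Delta_k\ge\delta c_k\ell_k$, both searches satisfy

$$\Delta_k\ge\delta c_k\|y_k\|/L,\qquad \Delta_k\gtrsim\min\{-g_k^Td_k,\ c_k^2/L\}. \tag{9}$$

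Let $k\le N-2$. If $\|y_k\|>\kappa\varepsilon m(\tau_k)$, then (9) gives $\Phi(\tau_k)\lesssim L\Delta_k/\varepsilon^2$. Otherwise Lemma 2.1 applies with $\tau=\tau_k$, and there are two cases.

- If $c_k<\varepsilon/8$, then $\tau_{k+1}\ge2\tau_k$, so $\Phi(\tau_k)\le\frac12\Phi(\tau_{k+1})$.
- If $c_k\ge\varepsilon/8$, then (9) gives $L\Delta_{k+1}/\varepsilon^2\gtrsim1\gtrsim\Phi(\tau_k)$.

Hence, for a constant $C$,

$$\Phi(\tau_k)\le\tfrac12\Phi(\tau_{k+1})+CL(\Delta_k+\Delta_{k+1})/\varepsilon^2 .$$

Also $\Phi(\tau_{N-1})\lesssim1\lesssim L\Delta_0/\varepsilon^2$, because $d_0=-g_0$. Adding these inequalities proves the lemma. ∎

**Theorem 3.2.** Let Assumption 3.1 hold and put $\theta=\min\{1,\varepsilon_1/\varepsilon\}$. With either line search, Algorithm 2.1 stops after

$$N\lesssim\frac{L\Delta}{\varepsilon^2\,\Phi(\theta)}$$

iterations.

**Proof.** We have $\tau_0=1/4$. For each $k\le N-2$, either $c_k\ge\varepsilon_1$ and $\tau_k\ge\theta/4$, or the method restarts and $\tau_{k+1}=1/4$. So at least $N/2$ terms of the sum in Lemma 3.1 are at least $\Phi(\theta/4)\ge\Phi(\theta)/16$. ∎

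## 4. The lower bound with Armijo line search and Wolfe line search

We first prescribe the gradients and directions, and then interpolate. This strategy goes back to [6, 7, 13], and Mascarenhas [17] combined it with Whitney extension. Opening new coordinates as the iteration proceeds is a standard device in lower bounds such as [14].

A *state* is a pair $(g,u)$ with $\|u\|=1$ and slope $c=-g^Tu>0$. Write $g=-cu+hv$, where $h\ge0$ and $v\perp u$ is a unit vector. A *move* chooses the next gradient

$$g'=eu+pw,\qquad w\perp u,\quad\|w\|=1,\quad p\ge1 .$$

With $y=g'-g$, formula (3) gives the next direction $d'=Au-pw$ and its slope $c'$, where

$$cA=e^2+p(p-h\,w^Tv)-t\,\frac ec\,\|y\|^2,\qquad c'=\frac{p^2-eA}{\sqrt{A^2+p^2}}. \tag{10}$$

All our moves have $A>0$ and $A+e>0$. With $\omega=\arctan(p/A)$, the new state then satisfies

$$u'=u\cos\omega-w\sin\omega,\qquad v'=u\sin\omega+w\cos\omega,\qquad c'=p\sin\omega-e\cos\omega. \tag{11}$$

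Note that $\|g'\|\ge1$ and $\|d'\|\ge1$.

The first kind of move keeps the slope fixed while changing the gradient by only $O(m(c))$. It shows that Lemma 2.1 is sharp.

**Lemma 4.1** (short move). Let $1\le\|g\|\le3$, $c\le1$ and $\mu=100\,m(c)\le1/4$. Take $w=v$ and $p=h+\mu$. Then $p\ge1$, and there is $e\ge0$ such that

$$c'=c,\qquad \|y\|\le2\mu,\qquad (e+c)^2\le c,\qquad \frac{c}{2\mu}\le\tan\omega\le\frac{3c}{\mu}.$$

**Proof.** By (7), $c\le\mu^2/5000$ and $\eta<1/400$. Since $h\ge\|g\|-c$, we have $1\le p\le4$. Let $0\le e\le e^*=2cp/\mu$. Then $e+c\le9c/\mu\le\mu/500$. Hence

$$(e+c)^2\le c,\qquad \|y\|^2=(e+c)^2+\mu^2\le1.01\mu^2.$$

As $t<0.26$, (10) gives $p\mu/3\le cA\le2p\mu$. This proves the bounds on $\tan\omega$.

It remains to arrange $c'=c$. At $e=0$ we have $c'=pc/\sqrt{\mu^2+c^2}>c$.

At $e=e^*\ge c$, put $z=(e/c)y$ and $\psi=e^2/c=4cp^2/\mu^2$. Then $w^Tz=2p$ and $|u^Tz|\le2\psi$. So $g'-z/2$ is parallel to $u$, and its norm is at most $\psi/2$ by (5). Using (4) and (6), with $m=m(c)$,

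$$-g'^Td'\le\psi^2+4\eta p^2\le4p^2\Big(\frac{c^2}{m^4}+\eta\Big)=4p^2m .$$

Therefore $c'\le4p^2m/A\le12pmc/\mu<c$. The expression for $c'$ in (10) is continuous in $e$, so it equals $c$ for some $e\in(0,e^*)$. ∎

Put $J(c)=\lfloor1/(400\,m(c))\rfloor$. A *run* consists of $J(c)$ consecutive short moves, starting with $1\le\|g\|\le5/2$. It is empty if $\mu>1/4$. During a run, $\|g\|$ grows by at most $2\mu J(c)\le1/2$, so Lemma 4.1 remains applicable. By (11), $u$ turns monotonically in one plane, through an angle of at most $3J(c)c/\mu\le1/5000$.

The second kind of move resets the size of the gradient. We call a move *fresh* if $w$ is orthogonal to both $u$ and $g$.

**Lemma 4.2** (fresh move). There are constants $\lambda\in(1/2,1)$ and $c_*\le1/10$ with the following property. Let $1\le\|g\|\le3$ and $c\le c_*$, and let $w\perp u,g$ be a unit vector. Then every value $c'\in[\lambda c,c]$ is attained by a move with $p\in\{1,2\}$, $|e|\le\min\{\sigma,1/4\}\,c$ and $A\ge1/(2c)$.

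**Proof.** Put $H=t(1+h^2/p^2)\le10\bar t$. If $t>0$, the values of $H$ for $p=1$ and $p=2$ have ratio greater than $3/2$, because $h^2\ge0.99$. If $t=0$, then $H=0$. In either case we can choose $p$ with $|H-1|\ge1/6$.

Let $e=\xi c$, where $|\xi|\le\xi_0=\min\{\sigma,1/(120\bar t)\}$. Then $|H\xi|\le1/12$, and (10) gives, uniformly in $\xi$,

$$cA=p^2(1-H\xi)+O(c^2),\qquad \frac{c'}{c}=1+\frac{\xi(H-1+H\xi)}{1-H\xi}+O(c^2).$$

At $\xi=\pm\xi_0$ the last fraction has opposite signs and modulus at least $\xi_0/13$. Take $\lambda=1-\xi_0/14$, choose $c_*$ small enough, and apply the intermediate value theorem. ∎

Consider a finite or infinite sequence of moves, where move $k$ leads from $(g_k,u_k)$ to $(g_{k+1},u_{k+1})$. We call it *admissible* if:

- $\|g_0\|=1$ and $d_0=u_0=-g_0$;
- $\|g_k\|\le3$, $e_k\ge-\sigma c_k$ and $u_k^Tu_l>0$ for all $k,l$;
- each maximal string of consecutive short moves is a run.

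Let $\bar\ell_k=100\,m(c_k)$ if moves $k-1$ and $k$ are both short, and $\bar\ell_k=1$ otherwise. Since $\|d_k\|\ge1$, there is $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ with

$$\rho\bar\ell_k<\ell_k=\alpha_k\|d_k\|\le\bar\ell_k.$$

Starting from $x_0=0$ and $f_0=0$, define

$$x_{k+1}=x_k+\ell_ku_k,\qquad f_{k+1}=f_k-\delta c_k\ell_k. \tag{12}$$

**Lemma 4.3.** Put $K=9/(\rho(1-\rho))$. There is a constant $L_0\ge1$ such that, for every admissible sequence, some function $f$ with $L_0$-Lipschitz gradient satisfies $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$, and

$$f(x)\ge f_j+g_j^T(x-x_j)+K\|x-x_j\|^2 \tag{13}$$

whenever $x_j$ is an iterate nearest to $x$. In particular, all the steps satisfy the Wolfe conditions and $\inf f\ge\inf_kf_k-1$. If the sequence is finite, $f$ has bounded level sets.

**Proof.** We first show that, for a constant $M$ and all $j,k$,

$$\|g_j-g_k\|\le M\|x_j-x_k\|,\qquad |f_j-f_k-g_k^T(x_j-x_k)|\le M\|x_j-x_k\|^2. \tag{14}$$

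Take $k<j$. Let $\Lambda=\ell_k+\dots+\ell_{j-1}$, and let $n_1$ be the number of these steps with $\bar\ell_l=1$.

If $n_1\ge1$, then $\|x_j-x_k\|^2\ge\sum\ell_l^2\ge\rho^2n_1$, because the directions make acute angles. The remaining steps have total length at most $1/4$ in each run, so $\Lambda\le2n_1$ and $|f_j-f_k|\le6n_1$. As the gradients are bounded, (14) follows for both orders of the indices.

If $n_1=0$, the steps belong to one run, so $\|x_j-x_k\|\ge\Lambda/2$. By Lemma 4.1, the slopes $c_l$ and all differences between $g_k,\dots,g_j$ are $O(\Lambda)$. For $\bar g\in\{g_k,g_j\}$,

$$f_j-f_k-\bar g^T(x_j-x_k)=\sum_{l=k}^{j-1}\ell_l\big[(1-\delta)c_l+(g_l-\bar g)^Tu_l\big]=O(\Lambda^2).$$

This proves (14).

Wells's extension theorem ([18]; see [19, Theorem 3.4]) states that values and gradients prescribed on a subset of a Hilbert space extend to a function $F$ with $M'$-Lipschitz gradient, provided that for all pairs of points

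$$f_j\le f_k+\tfrac12(g_j+g_k)^T(x_j-x_k)+\tfrac{M'}4\|x_j-x_k\|^2-\tfrac1{4M'}\|g_j-g_k\|^2 .$$

By (14), this holds with $M'=7M$.

Let $D(x)$ be the distance from $x$ to the set of iterates. Following Lasry and Lions [20], put

$$\Theta(x)=\sup_z\{D(z)^2-2\|z-x\|^2\}.$$

Then $D^2\le\Theta\le2D^2$, and $\Theta+2\|\cdot\|^2$ is convex. Moreover,

$$\Theta(x)-2\|x\|^2=\sup_z\{(D(z)^2-\|z\|^2)-\|z-2x\|^2\}$$

is concave, since the expression in braces is jointly concave in $(x,z)$. Hence $\nabla\Theta$ exists and is $4$-Lipschitz. Both $\Theta$ and $\nabla\Theta$ vanish at the iterates. The function $f=F+(K+M'/2)\Theta$ therefore interpolates the data and satisfies (13). The last assertions follow from (12), (13) and admissibility. ∎

We can now prove the main result. The delicate point is that Armijo backtracking must reject every trial step longer than the prescribed one.

**Theorem 4.4.** There are constants $\theta_0$ and $C_0$ with the following property. Let $\theta=\varepsilon_1/\varepsilon\le\theta_0$, $L\ge L_0$ and $L\Delta\ge C_0\varepsilon^2$. Then there are a dimension $n$, a point $x_0$ and a function on $\mathbb R^n$ with bounded level sets, satisfying Assumption 3.1, on which Algorithm 2.1 with the Armijo line search performs

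$$N\gtrsim\frac{L\Delta}{\varepsilon^2\,\Phi(\theta)}$$

iterations without stopping or restarting. The same steps satisfy the Wolfe conditions.

**Proof.** Let $\theta_0=c_*/2$. We first take $\varepsilon=1$ and $\varepsilon_1=\theta$.

*The sequence.* Let $g_0$ be a coordinate vector. In each fresh move, let $w$ be a coordinate vector not used before. There are three stages.

1. Make fresh moves with $e=0$ and $p=1$ until $c_k\le c_*$. By (10) and (11), $\tan\omega_k=c_k=(k+1)^{-1/2}$. The final slope is at least $c_*/2\ge\theta$.
2. Apply Lemma 4.2 with $c'=\max\{\lambda c,\theta\}$ until the slope equals $\theta$.
3. Repeat $B$ times: one fresh move with $c'=\theta$, followed by a run. The integer $B$ is chosen at the end.

The slopes are nonincreasing and at least $\theta$, and $1\le\|g_k\|\le3$. The number $N$ of moves and the total decrease satisfy

$$N\ge B(J(\theta)+1)\ge\frac{B}{400\,m(\theta)},\qquad f_0-f_N\lesssim1+B\theta. \tag{15}$$

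Indeed, the slopes in the first two stages have a bounded sum, and each repetition in the third stage has total length at most $3$.

*Its geometry.* A *block* is a fresh move $s$ together with the short moves, if any, that follow it. In this block $u$ turns monotonically in the plane $\Pi_s=\operatorname{span}\{u_s,w_s\}$, through at most $\pi/4$. We claim that

$$0<u_k^Tu_i\le u_l^Tu_i\qquad(k\le l\le i). \tag{16}$$

Let $s$ be the last fresh move before $i$. For $s\le k\le l\le i$ the claim follows from the monotone turning. For $l\le s$ we have $u_l\perp w_s$, so $u_l^Tu_i=(u_l^Tu_s)(u_s^Tu_i)$. Induction on $i$ gives (16). Thus the sequence is admissible, and we take $f$ from Lemma 4.3.

We also have

$$\ell_i\sin\omega_{i-1}\ge\rho c_i/4\qquad(1\le i<N). \tag{17}$$

If $\bar\ell_i=1$, this holds because (11) gives $\sin\omega_{i-1}\ge c_i/4$ for every move used. Otherwise it follows from the bounds on $\tan\omega$ in Lemma 4.1.

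*Rejection of longer steps.* Let $k<N$, $R\ge\ell_k/\rho$ and $x=x_k+Ru_k$. We show that

$$f(x)>f_k-\delta c_kR. \tag{18}$$

By (16), $x$ is closer to $x_{k+1}$ than to any earlier iterate. So a nearest iterate has the form $x_{i+1}$ with $i\ge k$. Put

$$r=x-x_{i+1},\qquad a=u_i^Tr,\qquad \Lambda=\ell_k+\dots+\ell_{i-1}.$$

The inequality $\|x-x_i\|\ge\|r\|$ and (16) give

$$\tfrac12\ell_i\le a+\ell_i=u_i^T(x-x_i)\le(R-\Lambda)\,u_k^Tu_i\le R-\Lambda. \tag{19}$$

Since the slopes are nonincreasing,

$$f_{i+1}-f_k+\delta c_kR\ge\delta c_k(R-\Lambda)-\delta c_i\ell_i\ge\delta c_ia .$$

By (13), it suffices to prove that

$$\Psi:=(e_i+\delta c_i)a+p_i\,w_i^Tr+K\|r\|^2>0 .$$

*Case 1: $i=k$.* Here $r=au_k$ and $a>(1-\rho)\bar\ell_k$. If move $k$ is short, then $e_k\ge0$ and $\Psi>0$. If it is fresh, then $\bar\ell_k=1$ and $|e_k|\le1$, so $\Psi\ge a(Ka-1)>0$.

*Case 2: $i>k$ and move $i$ is fresh.* Here $w_i^Tr=0$ and $|e_i|\le c_i$. Let $P$ be the orthogonal projection onto $u_k^\perp$. Then $Pr=-\sum_{l=k}^i\ell_lPu_l$, and (16) gives

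$$(Pu_l)^TPu_i=u_l^Tu_i-(u_k^Tu_l)(u_k^Tu_i)\ge0 .$$

Using (16) and (17),

$$\|r\|\ge\|Pr\|\ge\ell_i\|Pu_i\|\ge\ell_i\sin\omega_{i-1}\ge\rho c_i/4 .$$

Hence $\Psi\ge\|r\|(K\|r\|-2c_i)>0$.

*Case 3: $i>k$ and move $i$ is short.* Let $s$ start its block, and put $k'=\max\{k,s\}<i$. The projection of $x-x_i$ onto $\Pi_s$ has the form

$$R'u_{k'}-\sum_{l=k'}^{i-1}\ell_lu_l$$

for some real $R'$. When $k<s$, this holds because $x-x_s\perp w_s$. For $k'\le l<i$, (11) gives

$$u_l=u_i\cos\chi_l+w_i\sin\chi_l,\qquad \chi_l=\omega_l+\dots+\omega_{i-1}\le\chi_{k'}\le\pi/4 .$$

Since $\tan\chi_l\le\tan\chi_{k'}$, we obtain from (19) and (17)

$$w_i^Tr=w_i^T(x-x_i)\ge\tan\chi_{k'}\;u_i^T(x-x_i)\ge\tfrac12\ell_i\tan\omega_{i-1}\ge\rho c_i/8 .$$

Lemma 4.1 gives $(e_i+\delta c_i)^2\le c_i$, so $\Psi\ge\rho c_i/8-c_i/(4K)>0$.

This proves (18). By (12), the prescribed steps satisfy (2), so they are exactly the Armijo steps. All slopes are at least $\theta$, so neither test in Step 3 is triggered.

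*Scaling.* Let $\gamma$ be the smallest member of $\{1,\rho,\rho^2,\dots\}$ with $\gamma\ge L_0/L$, and put

$$\hat f(x)=\varepsilon^2\gamma\, f\big(x/(\varepsilon\gamma)\big).$$

Its gradient is $L$-Lipschitz. Since (18) holds for all $R\ge\ell_k/\rho$, the algorithm applied to $\hat f$ has iterates $\varepsilon\gamma x_k$, steplengths $\gamma\alpha_k$, gradients $\varepsilon g_k$ and slopes $\varepsilon c_k\ge\varepsilon_1$. By (15) and Lemma 4.3,

$$\hat f(0)-\inf\hat f\lesssim\varepsilon^2(1+B\theta)/L .$$

If $C_0$ is large enough, we can keep this gap below $\Delta$ with an integer $B\gtrsim L\Delta/(\varepsilon^2\theta)$. Then (15) gives the claimed bound. ∎

Theorems 3.2 and 4.4, together with (8), give the table in Section 1.

**Remark 4.5.** The same orders hold for the test $\|g_k\|_\infty<\varepsilon$ used in [1]. The upper bound is immediate. In the unscaled example, each gradient produced in block $s$ has a component of at least $1/2$ along the coordinate vector $w_s$. So it suffices to apply Theorem 4.4 with $2\varepsilon$ in place of $\varepsilon$.

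**Remark 4.6.** Under the strong Wolfe condition $|e_k|\le\sigma c_k$, the three regimes merge. Only the case $Z\le1/2$ occurs in Lemma 2.1, so Section 3 holds with $m\equiv1$. Omitting the runs in Theorem 4.4 gives a matching example with strong Wolfe steps. In the parameter range of that theorem, the order is then $L\Delta/(\varepsilon\varepsilon_1)$ for every $t\in[0,\bar t]$.

## 5. Two variables and vanishing thresholds

The dimension in Theorem 4.4 grows with $B$. We do not know whether a fixed dimension suffices for the Armijo line search. For the Wolfe line search it does.

**Theorem 5.1.** After adjusting $\theta_0$ and $C_0$, the lower bound of Theorem 4.4 holds with $n=2$ for a suitable choice of Wolfe steps.

**Proof.** A *reversal* is the move $e=0$, $p=1$, $w=-v$. By (10) and (11), it gives

$$\|g'\|=1,\qquad\tan\omega=\frac c{1+h},\qquad c'=\sin\omega\le c,$$

and it reverses the orientation of the frame $(u,v)$. If $\|g\|=1$, then $\omega=\frac12\arcsin c$. Starting from $u_0=-g_0$, with either unit normal as $v$, successive reversals produce the slopes $\hat c_j=\sin(\pi/2^{j+1})$. They turn $u$ through $\pi/4,\pi/8,\dots$ in alternating senses. This is Diao's orbit [8]. We slow it down by inserting loops.

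Let $\|g\|=1$ and let $c$ be small. A *loop* consists of a run, then a move with $e=0$, $w=v$, $p=h+\zeta$, and then a reversal. For $1/4\le\zeta\le1$ we have $1\le p\le5/2$. By (10), the slope after the middle move is $pc/\sqrt{\zeta^2+c^2}$, and the final slope divided by $c$ is

$$\frac{p}{\zeta(1+p)}+O(c^2).$$

The main term is at least $2$ at $\zeta=1/4$ and at most $5/7$ at $\zeta=1$. So there is a constant $j_0$ such that, whenever $c\le\hat c_{j_0}$, some $\zeta$ makes the final slope equal to $c$. All slopes in this loop lie in $[c,10c]$. Increasing $j_0$ if necessary, its turning angles sum to at most $1/100$.

The loop ends with $\|g\|=1$, slope $c$ and the opposite orientation. Repeating it with the same scalars gives its mirror image, so the resulting *double loop* restores $(g,u)$ exactly. A double loop has $2J(c)+4\gtrsim1/m(c)$ moves, and by (12) it lowers $f_k$ by $O(c)$.

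Insert any number of double loops at the slopes $\hat c_j$ with $j\ge j_0$. All directions then remain in an arc of length $\pi/4+1/25<\pi/2$, so the sequence is admissible.

For $\theta\le\hat c_{j_0}/2$, descend by reversals to a slope $\hat c_j\in[\theta,2\theta]$ and make $B$ double loops. Then $N\gtrsim B/m(\theta)$ and $f_0-f_N\lesssim1+B\theta$. Lemma 4.3 and the scaling in Theorem 4.4 finish the proof. ∎

Finally, we determine how fast the threshold may tend to zero.

**Theorem 5.2.** Fix $t\ge0$ and a nonincreasing sequence $\vartheta_k\in(0,1]$. In Algorithm 2.1, replace the cautious test by $|g_k^Td_k|<\vartheta_k\|d_k\|$, and stop only if $g_k=0$. Let $\nu=\nu(t)$ be given by (8).

(i) If $\sum_k\vartheta_k^{\nu}=\infty$, then under Assumption 3.1, with either line search, the method terminates or $\liminf_{k\to\infty}\|g_k\|=0$.

(ii) If $\sum_k\vartheta_k^{\nu}<\infty$, there are a function on $\mathbb R^2$ satisfying Assumption 3.1, a starting point and Wolfe steps for which $\inf_k\|g_k\|>0$.

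**Proof.** The series converges if and only if $\sum_k\Phi(\vartheta_k)$ does.

(i) Suppose that $\|g_k\|\ge\varepsilon$ for all $k$, where $0<\varepsilon\le1$. As in Theorem 3.2, $\max\{\tau_k,\tau_{k+1}\}\ge\vartheta_k/4$. Lemma 3.1 and (7) then give $\sum_k\Phi(\vartheta_k)<\infty$, a contradiction.

(ii) Replacing $f(x)$ by $s^2f(x/s)$ multiplies all gradients and slopes by $s$. So we may rescale the thresholds and assume $\vartheta_0\le\hat c_{j_0}$. Begin with $j_0$ reversals. Then repeat the following rule, where $k$ is the current index and $\hat c_j$ the current slope: make a reversal if $\vartheta_k\le\hat c_{j+1}$, and make a double loop otherwise. Since the thresholds are nonincreasing, $c_k\ge\vartheta_k$ for all $k$, and no restart occurs.

The reversals outside the loops, together with the last double loop at each slope, lower $f_k$ by $O(\sum_j\hat c_j)<\infty$ in total. Every other double loop at slope $\hat c_j$ is followed by another one, so all its indices satisfy $\vartheta_k>\hat c_{j+1}\ge\hat c_j/2$. It has $\gtrsim1/m(\hat c_j)$ indices, so its decrease is

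$$O(\hat c_j)\lesssim\sum_{k\text{ in the double loop}}\Phi(\vartheta_k).$$

Hence $\inf_kf_k>-\infty$, and Lemma 4.3 supplies the function. ∎

For example, with the Wolfe line search and under Assumption 3.1, the thresholds $\vartheta_k=(k+1)^{-s}$, $s\ge0$, guarantee convergence exactly when $s\le1$ for $t>1/4$, $s\le5/7$ for $t=1/4$, and $s\le2/3$ for $0\le t<1/4$. The function in (ii) is bounded below but has an unbounded level set. The functions in Theorems 4.4 and 5.1 satisfy all the assumptions made on $f$ in [1].

## REFERENCES

[1] *M. Li, Y. Chen, A.-P. Qu*, Global convergence of a modified Liu-Storey conjugate gradient method, U.P.B. Sci. Bull. Ser. A, 74(2012).

[2] *Y. Liu, C. Storey*, Efficient generalized conjugate gradient algorithms, Part 1: Theory, J. Optim. Theory Appl., 69(1991), 129-137.

[3] *W. W. Hager, H. Zhang*, A new conjugate gradient method with guaranteed descent and an efficient line search, SIAM J. Optim., 16(2005), 170-192.

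[4] *W. W. Hager, H. Zhang*, A survey of nonlinear conjugate gradient methods, Pacific J. Optim., 2(2006), 35-58.

[5] *Y. Narushima, H. Yabe*, A survey of sufficient descent conjugate gradient methods for unconstrained optimization, SUT J. Math., 50(2014), 167-203.

[6] *M. J. D. Powell*, Nonconvex minimization calculations and the conjugate gradient method, Lecture Notes in Math. 1066, Springer, Berlin, 1984, 122-141.

[7] *Y. H. Dai*, Convergence properties of the BFGS algorithm, SIAM J. Optim., 13(2002), 693-701.

[8] *R. Diao*, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.

[9] *D. Li, M. Fukushima*, A modified BFGS method and its global convergence in nonconvex minimization, J. Comput. Appl. Math., 129(2001), 15-35.

[10] *L. Zhang, W. J. Zhou*, On the global convergence of the Hager-Zhang conjugate gradient method with Armijo line search, Acta Math. Sci. (Chinese), 28(2008), 840-845.

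[11] *R. Chan–Renous-Legoubin, C. W. Royer*, A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression, EURO J. Comput. Optim., 10(2022), 100044.

[12] *H. Mohammad, M. S. Muhammad, K. Mohammed, H. Choi*, A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration, arXiv:2612.02940, 2026.

[13] *C. Cartis, N. I. M. Gould, Ph. L. Toint*, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim., 20(2010), 2833-2852.

[14] *Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford*, Lower bounds for finding stationary points I, Math. Program., 184(2020), 71-120.

[15] *S. Das Gupta, R. M. Freund, X. A. Sun, A. Taylor*, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530, 2023.

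[16] *J. C. Gilbert, J. Nocedal*, Global convergence properties of conjugate gradient methods for optimization, SIAM J. Optim., 2(1992), 21-42.

[17] *W. F. Mascarenhas*, The divergence of the BFGS and Gauss Newton methods, Math. Program., 147(2014), 253-276.

[18] *J. C. Wells*, Differentiable functions on Banach spaces with Lipschitz derivatives, J. Differential Geom., 8(1973), 135-152.

[19] *D. Azagra, E. Le Gruyer, C. Mudarra*, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, J. Funct. Anal., 274(2018), 3003-3032; arXiv:1706.02235.

[20] *J.-M. Lasry, P.-L. Lions*, A remark on regularization in Hilbert spaces, Israel J. Math., 55(1986), 257-266.
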